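# A Polylogarithmic Approximation for Mixed-Size Placement in a Near-Square Fixed Outline under an Area Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The placement problem asks for nonoverlapping positions of rectangular cells in a $W\times H$ outline that minimize the half-perimeter wirelength (HPWL). We consider cells of arbitrary widths and heights, with fixed orientations, pins at the cell centers, and no preplaced cells. Suppose that the total cell area is at most $(W-w^*)(H-h^*)-\varepsilon WH$, where $w^*$ and $h^*$ are the largest width and height. We give a randomized algorithm that runs in expected polynomial time and places all cells legally, without enlarging the outline. Its expected HPWL is $O(\rho\,\varepsilon^{-5}\log^{7/2}(N/\varepsilon))$ times the optimum in the unbounded plane, where $N$ counts cells and nets and $\rho$ is the aspect ratio of the outline. The area condition permits any utilization below one when the cells are small enough relative to the outline. We also prove two lower bounds. An outline can increase the optimal HPWL by a factor $\Omega(\log N/\log\log N)$ even at arbitrarily low constant utilization. If $-\varepsilon WH$ is replaced by $+\varepsilon WH$, the increase on feasible instances can be $\Omega(\sqrt N)$.

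## 1 Introduction

Placement decides where each cell of a very large-scale integration (VLSI) circuit sits on the chip. The cells are rectangles of many shapes. They may not overlap, and they must fit in an outline that is fixed in advance. Among these legal placements, one seeks a small half-perimeter wirelength (HPWL).

Practical placers rely on annealing, recursive partitioning, or continuous optimization [1]. Within the last family, the methods of [2, 3] treat HPWL without smoothing. Yue, Dai and Yu [3] penalize each overlapping pair by a hat function and study the convergence of a stochastic subgradient method to stationary points. On one benchmark they also observe that the outline hardly matters once its area is about 1.8 times the cell area, while much tighter outlines increase both wirelength and overlap. A stationary point need not be legal or have short wires, so two questions remain. Can a legal placement with provably short wires be computed efficiently? How much wirelength can the outline itself cost?

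The published answers concern unit squares. Hansen [4] obtained the ratio $O(\log^2 n)$ for $n$ cells. Even, Naor, Rao and Schieber [5] improved it to $O(\log n\log\log n)$, and Rotter and Vygen [6] to $O(\log n)$. Gupta and Sidiropoulos [7] note that a square outline costs at most a factor $O(\log n)$ in this model. They also show that preplaced cells make the problem hard to approximate within a power of their number. For general rectangles there are exact methods that enumerate relative positions [8, 9], but we know of no published polylogarithmic guarantee.

General rectangles are harder because a long thin cell obstructs places far from its pins. Horizontal and vertical thin cells cannot cross, and parallel ones cut the free space into gaps that larger cells cannot use. These conflicts can occur at every scale. A recursive method that wastes a constant fraction of the area per scale therefore overflows the outline.

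In this paper we answer both questions up to polylogarithmic factors, for near-square outlines that satisfy the area condition (3) below. Pins are at cell centers and all cells are movable. Up to a margin $\varepsilon$, condition (3) is the classical guarantee for shelf packing, which ignores the nets [10, 11]. For fixed $\varepsilon$ and a circuit with $N$ cells and nets, Theorem 1 gives a legal placement whose expected HPWL is $O(\log^{7/2}N)$ times the optimum in the whole plane. Theorem 3 shows that a nearly logarithmic loss against this benchmark is unavoidable. Theorem 4 shows that the loss can become polynomial just beyond the area condition.

As in [5, 6], we first turn a spreading metric into a hierarchy of clusters. The main new step is Theorem 2: two local conditions on the hierarchy allow arbitrary rectangles to be packed almost perfectly while every cluster stays together. Its proof borrows boxing and interval coloring from storage allocation [12], exponential potentials from discrepancy theory [13], and the Gram–Schmidt walk [14].

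Section 2 states the problem, the main theorem and the relaxation. Section 3 develops the packing algorithm, and Section 4 completes its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The placement problem and mathematical models

### 2.1 The problem definition

A circuit is a hypergraph $(V,E)$ with $n$ cells and $m$ nets, and $N=n+m$. Each net contains at least two cells. Cell $v$ has positive rational width $w_v$ and height $h_v$, and a placement assigns it a center $(x_v,y_v)$. As in [3], the objective is

$$\mathrm{HPWL}=\sum_{e\in E}\Big(\max_{u,v\in e}|x_u-x_v|+\max_{u,v\in e}|y_u-y_v|\Big).\tag{1}$$

A placement is *legal* if, for all $u\ne v$,

$$|x_u-x_v|\ge\frac{w_u+w_v}{2}\quad\text{or}\quad|y_u-y_v|\ge\frac{h_u+h_v}{2}.\tag{2}$$

We seek a legal placement with every cell inside the outline $[0,W]\times[0,H]$. Let $\mathrm{OPT}_\infty$ be the least HPWL of a legal placement in the whole plane. It is a lower bound on the optimum in any outline.

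Write $A(S)=\sum_{v\in S}w_vh_v$ and $\rho=\max\{W/H,H/W\}$. Let $w^*\le W$ and $h^*\le H$ be the largest cell width and height.

**Theorem 1.** *Let $0<\varepsilon<1$, and suppose that*

$$A(V)\le(W-w^*)(H-h^*)-\varepsilon WH.\tag{3}$$

*There is a randomized algorithm that always returns a legal placement in the outline and satisfies*

$$\mathbb E[\mathrm{HPWL}]\le O\big(\rho\,\varepsilon^{-5}\log^{7/2}(N/\varepsilon)\big)\,\mathrm{OPT}_\infty .$$

*Its expected running time is polynomial in the input length and $1/\varepsilon$.*

**Remark 1.** The theorem covers the following cases.

1. If $w^*\le\varepsilon W/4$, $h^*\le\varepsilon H/4$ and $A(V)\le(1-\varepsilon)WH$, then (3) holds with margin $\varepsilon/2$.
2. Every instance that is feasible in a $W\times H$ outline satisfies (3), with margin $2\varepsilon/9$, in the outline $(2+\varepsilon)W\times(2+\varepsilon)H$.
3. A large square outline gives the ratio $O(\log^{7/2}N)$ for every instance in the plane.

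### 2.2 A rectified linear relaxation

Until Section 4.2 we consider *normalized* instances: $W=H=D_0$, all cell sides are at least $1$, and (3) holds. Put $J=\max\{2,\lceil\log_2D_0\rceil\}$, so that $n\le4^J$. The area truncated at scale $r$ is

$$a_r(v)=\min\{w_v,r\}\min\{h_v,r\},\qquad a_r(S)=\sum_{v\in S}a_r(v).$$

Let $\operatorname{ReLU}(t)=\max\{t,0\}$. We minimize $\sum_e\operatorname{diam}_d(e)$ over the metrics $d$ on $V$ that satisfy

$$d(u,v)\ge\tfrac12\min\{w_u+w_v,\;h_u+h_v\}\qquad(u\ne v),\tag{4}$$

$$\sum_{v\in V}a_r(v)\operatorname{ReLU}\Big(1-\frac{d(u,v)}r\Big)\le9r^2\qquad(u\in V,\ r=2^{-1},2^0,\dots,2^J).\tag{5}$$

With auxiliary variables, this is a linear program of polynomial size.

The $\ell_\infty$ distance between the centers of any legal placement is feasible. Indeed, (2) gives (4). For (5), shrink every cell within distance $r$ of $u$ about its center to its truncated size. The resulting rectangles have disjoint interiors and lie in a square of side $3r$. Hence the optimal value is at most $\mathrm{OPT}_\infty$. For this distance, the weight in (5) is the hat function of [3].

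**Definition 1.** A *hierarchy* is a sequence of partitions $\mathcal P_{-1},\dots,\mathcal P_J$ of $V$, each refining the next. The members of $\mathcal P_i$ are the *clusters of level $i$*. The hierarchy is *admissible* if every cluster $C$ of level $i$ satisfies, with $r=2^i$:

- (P1) $a_r(C)\le18r^2$;
- (P2) $C$ is a single cell, or all its widths are at most $r$, or all its heights are at most $r$.

Both properties survive restriction to a subset of $V$. We use the random partition of [15, 16], in the form given in [17, Lemma 3.1].

**Lemma 1** ([17]). *Given a finite metric space and $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ with the following property. For $0<t\le\Delta/8$, each closed ball $B(u,t)$ lies in a single part with probability at least $\big(|B(u,\Delta/8)|/|B(u,\Delta)|\big)^{16t/\Delta}$.*

Let $\iota(e)$ be the least level at which the net $e$ lies in one cluster, or $J+1$ if there is no such level.

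**Lemma 2.** *An admissible hierarchy with $\mathbb E\sum_e2^{\iota(e)}\le O(J)\,\mathrm{OPT}_\infty$ can be sampled in polynomial time.*

*Proof.* Let $d$ solve the relaxation. For each level $i$, apply Lemma 1 with $\Delta_i=2^{i-1}$ to obtain a partition $\mathcal Q_i$. Let $\mathcal P_i$ be the common refinement of $\mathcal Q_i,\dots,\mathcal Q_J$.

A cluster of level $i$ has diameter at most $r/2$, so (5) gives (P1). Suppose it has at least two cells, with $w_u>r$ and $h_v>r$. If $u\ne v$, then (4) gives $d(u,v)>r/2$. If $u=v$, the same holds for $u$ and any other cell of the cluster. Both cases are impossible, which proves (P2).

Fix a net $e$ of diameter $t$ and a cell $u\in e$. The partition $\mathcal Q_{-1}$ consists of singletons, and $\iota(e)-1$ is the largest $i$ for which $\mathcal Q_i$ splits $e$. Treating the levels with $\Delta_i<8t$ separately, we get

$$\mathbb E\,2^{\iota(e)}\le64t+\sum_i64t\ln\frac{|B(u,\Delta_i)|}{|B(u,\Delta_i/8)|}\le64t(1+3\ln n).$$

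Summing over the nets proves the lemma. ∎

## 3 The stochastic algorithm

Fix an admissible hierarchy and set

$$k=\lceil10/\varepsilon\rceil,\qquad\gamma=\frac1{kJ},\qquad\theta=\frac\gamma8,\qquad\Gamma=c_0k^4J^{3/2}.$$

Here $c_0\ge1$ is an absolute constant, large enough for Lemmas 5 and 6. The constants hidden by $O(\cdot)$ in the proofs of those lemmas do not depend on $c_0$. Let $K$ be the least power of two with $K\ge6\Gamma/\theta$. Then $K=O(\varepsilon^{-5}J^{5/2})$.

To account for wasted area, define

$$\beta_0=\Big(1+\frac3k\Big)\Big(1+\frac1k\Big)^2,\qquad\beta(D)=\beta_0(1+\gamma)^{\lfloor\log_2D\rfloor}.$$

For $1\le D\le2^J$ we have $\beta(D)\le e^{6/k}\le1+9/k\le2$.

**Definition 2.** A placement of $S\subseteq V$ is *faithful* if it is legal and, for every level $i$ and every $C\in\mathcal P_i$, the centers of $C\cap S$ lie in an axis-parallel square of side $4K2^i$.

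**Theorem 2.** *Let $1\le D\le2^J$. Let the cells of $S\subseteq V$ have widths at most $w$ and heights at most $h$, where $w,h\le(1-4/k)D$. If*

$$\beta(D)A(S)+2\theta D^2\le(D-w)(D-h),\tag{6}$$

*then a faithful placement of $S$ in a $D\times D$ square can be found in expected polynomial time.*

The proof is by induction on $\lfloor\log_2D\rfloor$ and is completed in Section 4.1. It uses two known tools.

**Lemma 3** (Shelf packing [10, 11]). *For any $X>0$, rectangles of total area $A$, widths at most $w$ and heights at most $h$ can be packed in an $(X+w)\times(A/X+h)$ rectangle.*

*Proof.* Fill shelves of width $X+w$ in order of decreasing height. Every shelf except the last is filled to a width above $X$, by rectangles at least as tall as the next shelf. So the shelves after the first have total height at most $A/X$. ∎

**Lemma 4** (Gram–Schmidt walk [14]). *There is an absolute constant $c$ with the following property. Given vectors $u_1,\dots,u_p$ of Euclidean norm at most $1$, one can sample signs $\sigma_s\in\{-1,1\}$ in polynomial time so that $Z=\sum_s\sigma_su_s$ satisfies $\mathbb E\,e^{\langle\xi,Z\rangle}\le e^{c\|\xi\|_2^2}$ for every $\xi$.*

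### 3.1 Random row splitting method

The main task is to pack cells of small height into a horizontal strip. Throughout Sections 3.1–3.3, let

$$K\le D\le2^J,\qquad a=\lfloor\log_2(D/K)\rfloor,\qquad2D/k\le X\le D.$$

Let $S$ be a set of cells with heights at most $2^a$ and widths at most $D$. We restrict the hierarchy to $S$ and to the levels $-1,\dots,a$, of which there are at most $J$.

#### 3.1.1 Packets and bars

A cluster of level $i$ is *stopped* if all its widths are at most $2^i$, or if one of its heights exceeds $2^i$. It is *live* if no cluster of higher level that contains it is stopped. A *piece* is a cluster that is both live and stopped. Every cluster of level $-1$ is stopped, so the pieces partition $S$.

All heights in a live cluster $C$ of level $i$ are at most $2^{i+1}$. By (P1),

$$\sum_{v\in C}h_v\min\{w_v,2^i\}\le36\cdot4^i.\tag{7}$$

A piece of level $i$ is a *packet* if all its widths are at most $2^i$. Otherwise, by (P2), it is a single cell with $2^i<h_v\le2^{i+1}$, and we call it a *bar*.

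For $2^p<t\le2^{p+1}$, let $\hat t$ be $t$ rounded up to a multiple of $2^p/k$. Then $\hat t\le(1+1/k)t$, and there are $k$ rounded values for each $p$. The *type* of a packet is its level. The type of a bar is its rounded size $(\hat w,\hat h)$, and $\hat h$ determines its level.

The *mass* of a piece is $\beta_0$ times its area. Thus a bar has mass at least $(1+3/k)\hat w\hat h$.

#### 3.1.2 Rows and their potential

The *columns of level $i$* divide $[0,X]$ into equal intervals of length $X_i=2^{i-a}X$. They satisfy

$$2K2^i/k\le X_i\le2K2^i.\tag{8}$$

A *row of level $i$* is a set of live clusters of level $i$, each assigned to a column of level $i$. A piece in the row has the column of the cluster that contains it.

A bar is *long at level $i$* if $\hat w\ge kX_i$. All other pieces are *short*. No bar is long at level $a$, because $\hat w<2D\le kX$.

For a long bar, let $\ell$ be the highest level at which it is long, so that $kX_\ell\le\hat w<2kX_\ell$. Its *footprint* consists of the level-$\ell$ column containing its own column, together with the next $\lceil\hat w/(2X_\ell)\rceil$ level-$\ell$ columns on each side, as far as they exist. The number of these columns is at most

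$$\hat w/X_\ell+3\le(1+3/k)\,\hat w/X_\ell\le3k.\tag{9}$$

The footprint does not change when columns are refined further.

For a row $R$ of level $i$, we define two kinds of load.

- For a short type $\tau$, let $\mu_\tau$ be the largest mass of type $\tau$ in one column, divided by $X_i$.
- For a rounded height $\eta$ and a level-$i$ column $Q$, let $F_\eta(Q)$ be $\eta$ times the number of long bars of rounded height $\eta$ whose footprints cover $Q$.

With $T_i=k\sqrt J\,2^i$, the *potential* of $R$ is

$$\Phi(R)=\sum_\tau\mu_\tau+\sum_\eta T_i\ln\sum_Qe^{F_\eta(Q)/T_i}.\tag{10}$$

The outer sums run over all short types and all rounded heights of levels $-1,\dots,i$. The term for $\eta$ is at least $\max_QF_\eta(Q)$. Let $\Phi^-(R)$ be the sum of those terms whose type or height has level below $i$.

#### 3.1.3 Balanced splitting

**Lemma 5.** *Let $R$ be a row of level $i\ge0$, and let $j=i-1$. Delete its pieces of level $i$, and replace the other clusters by their children of level $j$. In expected polynomial time, we can assign each child to one half of its parent's column so that:*

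1. *the resulting row has potential at most $\Phi^-(R)+\Gamma2^j$;*
2. *it can be divided, also in expected polynomial time, into two rows of potential at most $\frac12\Phi^-(R)+\Gamma2^j$ each.*

*Proof.* Consider first a type $\tau$ that becomes long at level $j$. If its load as a short type is $\mu_\tau$, then each column holds at most $\mu_\tau X_j/((1+3/k)\hat w\hat h)$ of its bars. By (9), counting them as long raises every $F_{\hat h}(Q)$ by at most $\mu_\tau$. The term $\mu_\tau$ then disappears, so the potential does not increase. It therefore suffices to prove the bounds with "short" and "long" understood as at level $i$.

**(i) The vectors.** Put $\lambda_\tau=2^j$ for a packet type and $\lambda_\tau=\max\{\hat w,2^j\}$ for a short bar type. There are at most $J$ packet types, $kJ$ rounded heights and $O(kJ)$ rounded widths. The rounded widths below $kX_i$ sum to $O(k^2X_j)$. Also $2^j/X_j\le k/K\le1/(kJ)$. Hence

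$$\sum_\tau\lambda_\tau/X_j=O(k^3J).\tag{11}$$

For each child $C$, form a vector $u_C$ with two kinds of coordinates.

- The coordinate $(\tau,Q)$ is the mass of type $\tau$ in $C$ divided by $\lambda_\tau$ if $Q$ is the current column of $C$. Otherwise it is zero.
- For a column $Q'$ of any level at least $i$, the coordinate $(\eta,Q')$ is $\eta$ times the number of long bars in $C$ that have rounded height $\eta$ and have $Q'$ as one of their footprint columns.

A cell $v$ of a short piece contributes at most $2h_v\min\{w_v,2^j\}/2^j$ to $\|u_C\|_1$. A long bar has $w_v\ge2^j$ and contributes at most $6kh_v$. By (7), $\|u_C\|_2\le216k2^j$. Lemma 4 thus gives signs for which $Z=\sum_C\sigma_Cu_C$ satisfies

$$\mathbb E\,e^{\langle\xi,Z\rangle}\le\exp\big(O(T_j^2/J)\,\|\xi\|_2^2\big).\tag{12}$$

At most $n\le4^J$ coordinates $(\tau,Q)$ occur. By (12) and a union bound, with probability at least $3/4$,

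$$|Z_{\tau,Q}|=O(T_j)\quad\text{for all }(\tau,Q).\tag{13}$$

**(ii) Halving the columns.** Start each child in its parent's column, and sample signs until (13) holds. Send each child to the left or right half according to its sign. Then $\mu_\tau$ increases by $O(T_j\lambda_\tau/X_j)$. By (11), the total increase is $O(k^4J^{3/2}2^j)$.

The footprints are unchanged. Write $\Sigma_\eta=\sum_Qe^{F_\eta(Q)/T_i}$, where $Q$ runs over the columns of level $i$. Since $T_i=2T_j$, the new term for $\eta$ is

$$T_j\ln\Big(2\sum_Qe^{2F_\eta(Q)/T_i}\Big)\le T_i\ln\Sigma_\eta+T_j\ln2.$$

Summing over the at most $kJ$ heights proves assertion 1.

**(iii) Halving the row.** Form the vectors again with the new columns, and sample new signs to divide the clusters into two rows. When (13) holds, the sum of the $\mu_\tau$ in either row is at most half its previous value plus $O(k^4J^{3/2}2^j)$.

On a column $Q$ of level $i$, the long bars of the two rows have loads

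$$F^\pm_\eta(Q)=\frac12\Big(F_\eta(Q)\pm\sum_{Q'\supseteq Q}Z_{\eta,Q'}\Big).$$

The inner sum has at most $J$ terms. By (12),

$$\mathbb E\,e^{F^\pm_\eta(Q)/T_j}\le O(1)\,e^{F_\eta(Q)/T_i}.$$

So the ratios $z^\pm_\eta=2\Sigma_\eta^{-1}\sum_Qe^{F^\pm_\eta(Q)/T_j}$ have expectation $O(1)$. With probability at least $3/4$, their average over all heights and both signs is $O(1)$. Concavity of the logarithm then gives $\sum_\eta\ln z^\pm_\eta\le O(kJ)$ for each sign.

The new term for $\eta$ equals $\frac12T_i\ln\Sigma_\eta+T_j\ln z^\pm_\eta$. Thus assertion 2 holds with probability at least $1/2$, and we repeat until it does. Each load function has $O(n)$ intervals of constancy, so the test takes polynomial time. An evaluation error of $2^j$ is absorbed by $c_0$. ∎

### 3.2 Channel legalization

We now give final positions to the pieces deleted in Lemma 5. Set $g_i=(1+\gamma)^{i+\log_2K}$. Then $\beta_0g_a=\beta(D)$, and $1\le g_i\le\beta_0g_i\le2$ for $-2\le i\le a$. A *band* is a region between two horizontal lines.

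**Lemma 6.** *Assume Theorem 2 for squares of side at most $D/2$. The level-$i$ pieces of a row $R$ of level $i$ can be placed legally in a band of height at most*

$$g_i\big(\Phi(R)-\Phi^-(R)\big)+\Gamma2^i.$$

*The center of each bar and all cells of each packet lie over the assigned column, and each packet is placed faithfully.*

*Proof.* We stack one horizontal channel for each term of $\Phi(R)-\Phi^-(R)$.

**(i) Long bars of rounded height $\eta$.** Center each bar over the midpoint of its column. Within $[0,X]$, its horizontal projection lies in its footprint. All centers lie over $(0,X)$, so the greatest overlap of the open projections is attained there. An optimal coloring of these intervals puts the bars on tracks of height $\eta$, with total height at most $\max_QF_\eta(Q)$. This is at most the term for $\eta$ in (10).

**(ii) Short bars of type $\tau$.** Let $p\le\mu_\tau X_i/(\hat w\hat h)$ be the largest number of these bars in a column. If $p>0$, mark points at spacing $X_i/p$ along $[0,X]$, with $p$ in each column. Give each bar its own point in its column as the abscissa of its center. Assign consecutive points cyclically to $\lceil\hat wp/X_i\rceil$ tracks of height $\hat h$. The result is legal and has height at most $\mu_\tau+2^{i+1}$. There are $O(k^2J)$ such types.

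**(iii) Packets.** Let $\mu$ be their load, and let $D'=2^{i+1}/\theta$. All their cell sides are at most $\theta D'$. Moreover,

$$1\le D'\le K2^{i-1}\le D/2,\qquad\beta(D')\le\beta_0g_{i-1}.$$

Define the *size* of a group of packets to be $g_{i-1}$ times its mass. Since $(1-\theta)^2-2\theta\ge1-4\theta$, Theorem 2 places any group of size at most $(1-4\theta)D'^2$ faithfully in a square of side $D'$.

By (7), one packet has size at most $72\cdot4^i\le\theta D'^2$. Group the packets of each column greedily up to the limit $(1-4\theta)D'^2$. Every group except the last has size at least $(1-5\theta)D'^2$. A column therefore needs at most

$$\frac{g_{i-1}\mu X_i}{(1-5\theta)D'^2}+1$$

squares. By (8), $X_i/D'\ge\theta K/k\ge1/\theta$, so at least $(1-\theta)X_i/D'$ squares fit side by side over the column. The channel has height at most

$$\frac{g_{i-1}\mu}{1-6\theta}+2D'\le g_i\mu+32kJ\,2^i.$$

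The additive terms in (ii) and (iii) total $O(k^2J2^i)$, which is at most $\Gamma2^i$. ∎

### 3.3 The overall row splitting algorithm

**Algorithm 1** (Packing a nonempty row $R$ of level $i$).

1. Place the pieces of level $i$ by Lemma 6. If no cell remains, return this band.
2. If $\Phi^-(R)<K2^{i-1}$, form one row of level $i-1$ by Lemma 5(1). Otherwise form two rows by Lemma 5(2).
3. Pack each new nonempty row recursively, and stack the resulting bands on the band from step 1.

The test in step 2 ensures that a row is divided only when it is large enough to pay for the error of the division.

## 4 Approximation analysis of the algorithm

### 4.1 Proof of Theorem 2

If $D<K$, every legal placement in the square is faithful, and Lemma 3 with $X=D-w$ supplies one. Assume now that $D\ge K$ and that the theorem holds for sides at most $D/2$.

**(i) The height of a row.** In the setting of Section 3.1, define the *budget* of a row of level $i$ by

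$$Y(R)=g_i\big(\Phi(R)+3\Gamma2^i\big).$$

We show by induction on $i$ that Algorithm 1 uses height at most $Y(R)$. By Lemma 6, at least $g_i(\Phi^-(R)+2\Gamma2^i)$ of the budget remains after step 1. At level $-1$ no cell remains. Otherwise put $j=i-1$.

If one row $R'$ is formed, Lemma 5 gives

$$Y(R')\le g_j\big(\Phi^-(R)+4\Gamma2^j\big).$$

This fits in the remaining budget. Since $\Phi^-(R)<K2^j$, it is also at most $4K2^j$.

If two rows are formed, then $\gamma\Phi^-(R)\ge\gamma K2^j\ge8\Gamma2^j$. Each of them satisfies

$$Y(R')\le g_j\Big(\tfrac12\Phi^-(R)+4\Gamma2^j\Big)\le\tfrac12g_i\Phi^-(R)\le\tfrac12Y(R).$$

Together they fit in the remaining budget, which completes the induction. The two cases also show that the bound $Y(R)\le4K2^i$ passes from a row to its successors.

**(ii) Packing a strip.** Remaining in the setting of Section 3.1, suppose that all widths are at most $w$ and that

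$$Y:=\beta(D)A(S)/X+\theta D\le D.\tag{14}$$

Run Algorithm 1 on the row $R_0$ of all level-$a$ clusters. It has one column and no long bars, so $\Phi(R_0)=\beta_0A(S)/X$. Since $6\Gamma2^a\le\theta D$, we have $Y(R_0)\le Y<2K2^a$. Hence all cells fit in an $(X+w)\times Y$ rectangle, and every row of level $i$ occupies a band of height at most $4K2^i$.

The centers of a live cluster of level $i$ lie in the band of its row and over its column. By (8), they lie in a square of side $4K2^i$. Every other cluster lies within a piece and is covered by Lemma 6. The placement is thus faithful at all levels up to $a$.

**(iii) Packing the square.** Let $S$ now be as in Theorem 2. By (P2), its level-$a$ clusters can be divided among three sets:

- $S_1$, in which all heights are at most $2^a$;
- $S_2$, in which all widths are at most $2^a$;
- $S_3$, which consists of single-cell clusters.

Exchanging the axes if necessary, assume $A(S_1)\le A(S_2)$. Put

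$$L_1=D-w,\qquad Y_1=\beta(D)A(S_1)/L_1+\theta D,\qquad L_2=D-h-Y_1.$$

Then $L_1L_2\ge(D-w)(D-h)-\beta(D)A(S_1)-\theta D^2$. Using (6) and $A(S_1)\le A(S)/2$, we obtain

$$L_2\ge\frac{D-h}2\ge\frac{2D}k,\qquad L_1L_2\ge\beta(D)A(S_2\cup S_3)+\theta D^2.\tag{15}$$

In particular $Y_1\le D$. By (ii) with $X=L_1$, we can place $S_1$ in the bottom $D\times Y_1$ part of the square.

The remaining part has height $L_2+h$. In it we place $S_2$ by (ii) and, next to it, $S_3$ by Lemma 3. Both are applied with the axes exchanged and $X=L_2$. By (15), the total width is at most

$$\Big(\frac{\beta(D)A(S_2)}{L_2}+\theta D\Big)+\Big(\frac{A(S_3)}{L_2}+w\Big)\le L_1+w=D.$$

This inequality also verifies (14) for $S_2$.

Every cluster of level at most $a$ lies in one of the three sets. For levels $i>a$, the whole square has side $D<K2^i$. The placement is therefore faithful.

The recursion on squares has depth $O(J)$, and squares at the same depth contain disjoint sets of cells. The same holds for the rows within a strip. Hence the expected running time is polynomial. ∎

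### 4.2 Proof of Theorem 1

**(i) Normalized instances.** Condition (3) gives $w^*,h^*\le(1-\varepsilon)D_0$. Moreover,

$$\beta(D_0)A(V)+2\theta D_0^2\le A(V)+\frac{10}kD_0^2\le(D_0-w^*)(D_0-h^*).$$

Sample a hierarchy by Lemma 2 and apply Theorem 2 to $V$. Each net $e$ then has HPWL at most $8K2^{\iota(e)}$. This includes the case $\iota(e)=J+1$, because $D_0\le2^J$. Therefore

$$\mathbb E[\mathrm{HPWL}]\le O(\varepsilon^{-5}J^{7/2})\,\mathrm{OPT}_\infty.\tag{16}$$

**(ii) Rounding small sides.** For a general instance, rescale one axis so that the outline is a square of side $D$. This preserves (3) and costs a factor $\rho$ in the ratio. It remains to replace $J$ in (16) by $O(\log M)$, where $M=\lceil100N/\varepsilon\rceil$. If there are no nets, Lemma 3 suffices.

For each connected component that has a net, take the smaller of its largest width and its largest height. Let $r$ be the greatest of these numbers. As in the proof of (P2), two cells of the corresponding component are at distance at least $r/2$ in every legal placement. Connectivity gives $\mathrm{OPT}_\infty\ge r/2$.

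Put $\sigma=r/M^2$. Rounding all smaller sides up to $\sigma$ increases $\mathrm{OPT}_\infty$ by at most $2nm\sigma\le r/2$. To see this, add to each coordinate of a legal placement $\sigma$ times its rank along that axis. Every separation in (2) grows by at least $\sigma$, and every net grows by at most $2n\sigma$. Thus rounding at most doubles $\mathrm{OPT}_\infty$.

Let $c$ be a large absolute integer. If $r\ge D/M^c$, we round in this way. The values $w^*$ and $h^*$ do not change, and the area grows by at most $n\sigma D\le\varepsilon D^2/2$. Since $D/\sigma\le M^{c+2}$, we may take $\sigma$ as the unit of length and apply (16) with margin $\varepsilon/2$.

**(iii) The case $r<D/M^c$.** Put $U=M^{c-2}r$, so that $U<D/M^2$. We treat each component with a net separately. By symmetry, suppose that its heights are at most $r$.

Round its small sides up to $\sigma$ and truncate its widths at $U$. Its area is now at most $nUr\le U^2$, so it satisfies (3) with margin $1/3$ in a square of side $3U$. Apply (16) there, with $J=O(c\log M)$.

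Stacking the cells shows that the optimum of this component is at most $mnr\le M^2r$. For large $c$, the expected HPWL of the output is therefore at most $U/6$. Repeat until the HPWL is at most $U/3$. This takes at most two trials on average and does not increase the expected HPWL.

All centers of the component are now within distance $U/3$ of one another. A truncated cell has width $U$, so it is separated vertically from every other cell of the component. Restoring the original sizes thus preserves legality. Over all components, the expected HPWL is $O(\log^{7/2}M)\,\mathrm{OPT}_\infty$.

Finally, replace each such component by its bounding box, which has area at most $2DU$. The boxes and the isolated cells have widths at most $w^*+U$ and heights at most $h^*+U$. By (3), their total area is at most

$$A(V)+2nDU\le(D-w^*-U)(D-h^*-U).$$

Lemma 3 packs them in the outline without changing any net length. ∎

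## 5 Effect of a bounded placement region

Theorem 1 bounds the cost of a square outline by a polylogarithmic factor. We first show that this factor cannot be constant, even with small cells and abundant whitespace. The example uses gaps of incompatible sizes, as do the fragmentation bounds for storage allocation [18].

**Theorem 3.** *Fix a rational $0<\delta\le1/4$. There are instances with arbitrarily large $N$, a square outline of side $D$, all cell sides at most $\delta D$, and $A(V)\le\delta D^2$, for which every legal placement in the outline has*

$$\mathrm{HPWL}\ge\Omega\Big(\delta^3\frac{\log N}{\log\log N}\Big)\,\mathrm{OPT}_\infty.$$

*These instances satisfy (3) with $\varepsilon=1/4$.*

*Proof.* For a large integer $q$, put

$$D=\delta q/50,\qquad L=\delta D,\qquad\ell=\delta^2D/100,\qquad s_b=q^{-b}\quad(1\le b\le q).$$

Component $b$ has $q^b$ *blocks* of size $\ell\times s_b$ and $q^b$ *needles* of size $L\times q^{-q-1}$. A two-cell net joins each block to its own needle. One further net contains all blocks of the component.

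The blocks have total area $q\ell=\delta D^2/2$, and the needles have total area at most $L\le\delta D^2/2$. Condition (3) follows from $(1-\delta)^2-1/4\ge\delta$. Also $N=\Theta(q^q)$, so $q=\Theta(\log N/\log\log N)$.

In the plane, stack the blocks and needles of each component alternately, with their centers on one vertical line. The two-cell nets of a component cost at most $1$ in total, and its large net costs at most $2$. Thus $\mathrm{OPT}_\infty\le3q$.

Suppose that a legal placement in the outline has HPWL at most $\ell q/8$. Then at least $q/2$ components cost at most $\ell/4$ each, and we call these *good*.

In a good component $b$, the block centers are within horizontal distance $\ell/4$ of one another. The vertical projections of the blocks therefore have disjoint interiors. At least half of the blocks have a two-cell net of length at most $\ell s_b/2$. Let $Y_b\subseteq[0,D]$ be the union of the middle halves of the vertical projections of these blocks. Its measure is at least $1/4$.

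Divide the horizontal range into at most $5/\delta$ windows of length at most $L/4$. Assign each good component to a window containing the abscissa of one of its block centers. We claim that good components $b<b'$ in the same window have disjoint sets $Y_b$ and $Y_{b'}$.

Otherwise take $y\in Y_b\cap Y_{b'}$, and consider the two blocks that place $y$ in these sets. The block from $b'$ has a needle whose center has ordinate within

$$s_{b'}\Big(\frac14+\frac\ell2\Big)<\frac{s_b}4$$

of $y$. This ordinate is interior to the vertical projection of the block from $b$. The horizontal distance between the centers of that needle and that block is at most $L/4+\ell<L/2$. The two cells overlap, which proves the claim.

Each window therefore has at most $4D$ good components. Their total number is at most $20D/\delta=2q/5$, a contradiction. Hence the ratio exceeds $\ell/24=\Omega(\delta^3q)$. ∎

The next result shows that the threshold in (3) is sharp when the cell heights are small.

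**Theorem 4.** *Fix rationals $0<\varepsilon<w<1$. There are feasible instances in the unit square with $N\to\infty$, $w^*=w$, $h^*\to0$ and*

$$A(V)\le(1-w^*)(1-h^*)+\varepsilon,$$

*for which every legal placement in the square has $\mathrm{HPWL}\ge\Omega(\varepsilon^2\sqrt N)\,\mathrm{OPT}_\infty$.*

*Proof.* Put $\eta=\varepsilon/2$. For a large integer $q$, take $\lfloor(1-w+\eta)q^2\rfloor$ squares of side $1/q$. Join each by a net to its own needle of size $w\times q^{-4}$. The area bound holds for large $q$. The instance is feasible, since the squares can be arranged in rows with the needles stacked above them. In the plane each net costs at most $1/q$, so $\mathrm{OPT}_\infty\le q$.

Inside the outline, all needle centers lie in a vertical slab of width $1-w$. By area, at most $(1-w+\eta/2+1/q)q^2$ squares have centers within distance $\eta/4$ of this slab. For large $q$, at least $\eta q^2/4$ nets therefore have length at least $\eta/4$. The ratio is at least $\eta^2q/16$, and $N\le3q^2$. ∎

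## 6 Conclusion

Under the area condition (3) with a fixed margin, arbitrary movable rectangles with central pins can be placed legally in a near-square outline with expected wirelength $O(\log^{7/2}N)$ times the optimum in the plane. The worst-case cost of such an outline lies between $\log N/\log\log N$ and $\log^{7/2}N$, up to constants. It can become polynomial once the condition is slightly exceeded.

The constants in our analysis are large, and we make no claim about practical performance. We do not treat fixed pads or pin offsets. For feasible instances that violate (3), our guarantee requires enlarging each side of the outline by a factor slightly above two. We leave open the exact polylogarithmic exponent, and whether an enlargement by $1+\varepsilon$ suffices for a polylogarithmic ratio against the optimum in the original outline.
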